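# Optimal Label Complexity of Active Sequential Learning under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of $d$-dimensional maximum likelihood problems must be solved to excess risk $\varepsilon$ by querying labels from a pool, while the true parameter drifts. Bu, Lu and Veeravalli meet this target asymptotically in time, using order $d/\varepsilon$ labels per step. We give an algorithm that meets it at every time step and for every parameter sequence. For generalized linear models with a fixed pool and small $\varepsilon$, its average cost per step is $O\big(\varepsilon^{-1}\log(2d)+\tau^2\varepsilon^{-1}\min\{1,\rho\sqrt{L_b/\varepsilon}\}\big)$. Here $\rho$ is the unknown drift, $L_b$ bounds the Fisher information, and $2\tau^2\le d$ is the optimal Fisher information ratio. The second term is necessary for every pool, up to its conditioning. On a logistic model the whole bound is tight, including the logarithm. On that model passive sampling needs order $\sqrt d/\varepsilon$ labels per step even when nothing changes.

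## 1 Introduction

A deployed model loses accuracy as the population it describes changes. A recommender, for instance, must keep asking for ratings to follow the tastes of its users. Ratings are costly, so it should ask for few of them while tastes are stable, and still be accurate on the day they shift.

Bu, Lu and Veeravalli [1] model this as a sequence of pool-based estimation problems whose true parameters satisfy
$$\|\theta_t^*-\theta_{t-1}^*\|_2\le\rho,\qquad t\ge2, \tag{1}$$
with $\rho$ unknown. Their tracking theorem [1, Theorem 2] selects the number of labels $K_t$ from an estimate of $\rho$, and bounds the $\limsup$ of the excess risk by $\varepsilon$. With the optimizer bound used there, $K_t$ is at least of order $d/\varepsilon$, however small $\rho$ is and however informative the pool is.

We do not estimate $\rho$. At each step we *audit* the previous estimate with a few labels, and *refit* only if the audit fails. This raises three difficulties: 1) the audit must be much cheaper than a fit; 2) it must miss large errors so rarely that the mean risk stays below $\varepsilon$; 3) false alarms must not consume the savings.

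Our contributions are as follows. Theorem 1 gives excess risk at most $\varepsilon$ at every $t\ge1$, with no assumption on the drift. For generalized linear models under slow drift, it lowers the average cost from order $d/\varepsilon$ to order $\log(2d)/\varepsilon$, and to order $1/\varepsilon$ on pools of bounded kurtosis. Theorems 2 and 3 give lower bounds that match in the worst case up to universal constants. They also show that neither passive sampling nor choosing $K_t$ in advance can achieve this cost.

### 1.1 Related Work

The closest work is [1] and its passive counterparts [2, 3]. These choose $K_t$ before seeing any label at time $t$. When $\rho$ is unknown, their guarantees hold for large $t$.

The Fisher information ratio governs active maximum likelihood estimation for a single task [4, 5]. Our fitting step is the two-stage method of Chaudhuri et al. [4]. We analyze it only to have a bound in expectation under our assumptions.

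Adaptive window methods [6–8] obtain the best accuracy that a given data stream allows under unknown drift. They do not choose a label budget to reach a prescribed accuracy. Our stable intervals follow the segmentation idea of Huang and Wang [8]. The scaling $\rho/\varepsilon^{3/2}$ is the familiar trade-off between noise and drift [9]. Risk monitors [10, 11] bound the loss of a deployed model, whereas we must control the excess over an unknown optimum.

Examining many points coarsely and a few precisely is Levin's work investment strategy [12]. Our thresholds adapt the precision sampling of Andoni, Krauthgamer and Onak [13], who also prove a lower bound in their model of adversarial errors. Chen et al. [14] test whether $n$ Gaussian arms have mean vector zero or of norm at least one with $\tilde O(n)$ pulls. Blanca et al. [15] study a related test with conditional samples. Our audit must in addition accept slightly wrong estimates and have a miss probability that decays with the error. Castro [16] proves adaptive detection lower bounds at a given sparsity; our logarithmic lower bound comes from showing that the costs of different sparsities add. The passive $\sqrt d$ rate follows Ingster's method [17], and amplification by random walks is standard [18].

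Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the guarantees, Section 5 specializes them to examples, and Section 6 concludes. Proofs are in the Appendices.

## 2 Problem Setting

We write $\|v\|_A^2=v^\top Av$, and $A^{\dagger/2}$ for the square root of the pseudo-inverse of $A$. Logarithms are natural, and $c,C>0$ denote universal constants.

The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter $D$. At time $t$ the learner sees a finite pool $\mathcal S_t$, with uniform distribution $U_t$. It queries points one at a time, and each query at $x$ returns an independent label from $p(\cdot|x,\theta_t^*)$. As in [1], a point may be queried repeatedly. After an almost surely finite number $K_t$ of queries, the learner outputs $\hat\theta_t\in\Theta$. The pools and the *path* $(\theta_t^*)$ in $\Theta$ are arbitrary deterministic sequences.

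Let $\ell(y|x,\theta)=-\log p(y|x,\theta)$. The excess risk is
$$R_t(\theta)=\mathbb E_{X\sim U_t,\;Y\sim p(\cdot|X,\theta_t^*)}\big[\ell(Y|X,\theta)-\ell(Y|X,\theta_t^*)\big].$$
The mean tracking criterion of [1] is
$$\mathbb E R_t(\hat\theta_t)\le\varepsilon\qquad\text{for all }t\ge1. \tag{2}$$
An algorithm is *valid* if it satisfies (2) on every path.

As in [1, 4], the Hessian of the loss does not depend on the label. We state this in exponential family form.

**Assumption 1.** On a neighborhood of $\Theta$, $\ell(y|x,\theta)=A_x(\theta)-\theta^\top\phi(x,y)$, relative to a base measure that may depend on $x$.

Put $H(x,\theta)=\nabla^2A_x(\theta)$ and $I_\Gamma(\theta)=\mathbb E_{X\sim\Gamma}H(X,\theta)$. Let $Y\sim p(\cdot|x,\theta^*)$ and $\Delta=\theta-\theta^*$, and set $\bar H(x)=\int_0^1H(x,\theta^*+s\Delta)\,ds$. The standard exponential family identities give
$$\mathbb E\nabla\ell(Y|x,\theta)=\bar H(x)\Delta,\qquad \operatorname{Cov}\nabla\ell(Y|x,\theta)=H(x,\theta^*), \tag{3}$$
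$$\mathrm{KL}\big(p(\cdot|x,\theta^*)\,\|\,p(\cdot|x,\theta)\big)=\int_0^1(1-s)\|\Delta\|^2_{H(x,\theta^*+s\Delta)}\,ds. \tag{4}$$
The risk $R_t(\theta)$ is the $U_t$-average of (4) with $\theta^*=\theta_t^*$.

Three quantities determine the label cost.

- The design value is $\tau_t^2(\theta)=\frac12\min_\Gamma\operatorname{Tr}\big(I_\Gamma^{-1}(\theta)I_{U_t}(\theta)\big)\le d/2$, where $\Gamma$ ranges over distributions on $\mathcal S_t$.
- The integer $k\le d$ bounds the rank of $H(x,\theta)$. Generalized linear models have $k=1$.
- The integer $\Lambda$ is either $d$, which is always allowed, or any smaller integer such that $\mathbb E_{X\sim U_t}\|v\|^4_{H(X,\theta)}\le\Lambda\|v\|^4_{I_{U_t}(\theta)}$ for all $t,\theta,v$.

## 3 Algorithm

The algorithm keeps its estimate as long as it passes more audits than it fails. Audits are paid from a credit that grows at a constant rate, as in a token bucket. The input $\nu\ge1$ specifies how much change in the pool an estimate should survive. It does not affect validity, and $\nu=1$ is the right choice for a fixed pool.

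> **Algorithm 1: Audit and Refit**
>
> **Input:** $\varepsilon$ and $\nu$. Set $\lambda=\varepsilon/4000$, $c_0=1/(4\cdot10^7)$, $\eta=c_0\varepsilon/\nu$ and $h=\lceil7\log(2\nu d)\rceil$.
>
> At $t=1$, output $\hat\theta_1=\mathrm{Fit}(\eta)$ and set the credit to $0$. At each $t\ge2$:
>
> 1. Add $8$ to the credit.
> 2. Run independent copies of $\mathrm{Audit}(\hat\theta_{t-1},\lambda)$, paying one unit of credit for each. Stop when the passes at this step outnumber the fails, or the credit is $0$, or $h$ copies have been run.
> 3. If passes outnumber fails, output $\hat\theta_t=\hat\theta_{t-1}$. Otherwise output $\hat\theta_t=\mathrm{Fit}(\eta)$ and reset the credit to $0$.

The excess risk may be spread over the whole pool or concentrated on a few points. The audit therefore examines random points with decreasing precision.

> **Audit$(\theta,\lambda)$**
>
> 1. Let $g(x)=\frac12+\frac1{2d}\operatorname{Tr}\big(I_{U_t}^{-1}(\theta)H(x,\theta)\big)$ and $M=\lceil24\Lambda\log(1/\lambda)\rceil$. Draw $x_1,\dots,x_M$ independently from the distribution $q(x)=g(x)U_t(x)$.
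> 2. Set $\lambda_i=\lambda\, i(1+i/\Lambda)$ and $n_i=\lceil80\sqrt k/\lambda_i\rceil$. A *vote* at $x_i$ takes two fresh batches of $n_i$ labels and forms the batch averages $\bar Z,\bar Z'$ of
> $$Z=g(x_i)^{-1/2}H(x_i,\theta)^{\dagger/2}\nabla\ell(Y|x_i,\theta).$$
> The vote is favorable if $\langle\bar Z,\bar Z'\rangle\le\lambda_i$.
> 3. For $i=1,\dots,M$, vote at $x_i$ until favorable votes outnumber unfavorable ones. The point is then *cleared*.
> 4. **Pass** if all points are cleared within $32\sum_in_i$ labels. Otherwise stop at that budget and **fail**.

The fit uses the constants $m,L_b,L_2$ of Section 4.1.

> **Fit$(\eta)$**
>
> 1. Let $\zeta=\eta^{1/3}$ and $G^2=dL_b+(L_2L_bD)^2$. Run $\lceil16\log(1/\eta)\rceil$ independent copies of projected SGD with step sizes $1/(mj)$, each on $\lceil144G^2/(m\zeta)^2\rceil$ samples from $U_t$. Let $\tilde\theta$ be a final iterate within $2\zeta/3$ of more than half of the final iterates, or any final iterate if there is none.
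> 2. Let $\Gamma$ attain $\tau_t^2(\tilde\theta)$. Query $n=\lceil2\tau_t^2(\tilde\theta)/\eta\rceil$ independent points $X_j\sim\Gamma$, and set
> $$\theta^+=\tilde\theta-I_\Gamma^{-1}(\tilde\theta)\,\frac1n\sum_{j=1}^n\nabla\ell(Y_j|X_j,\tilde\theta).$$
> 3. Return the projection of $\theta^+$ onto $\{\theta\in\Theta:\|\theta-\tilde\theta\|_2\le\zeta\}$ in the norm $\|\cdot\|_{I_{U_t}(\tilde\theta)}$.

## 4 Theoretical Performance Guarantees

We first state the assumptions and analyze the two subroutines. We then give the tracking theorem and the lower bounds.

### 4.1 Assumptions

The following conditions hold for all $t$, all $x\in\mathcal S_t$ and all $\theta,\theta'\in\Theta$.

**Assumption 2 (Regularity).** $mI\preceq I_{U_t}(\theta)\preceq L_bI$ with $m>0$, and $H(x,\theta)\preceq L_2I_{U_t}(\theta)$.

**Assumption 3 (Self-concordance).** $H(x,\theta)\preceq(1+L_4\|\theta-\theta'\|_2)H(x,\theta')$.

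These conditions come from [1]. We impose them throughout $\Theta$ because any point may be the true parameter. We do not use the bounded score condition or the optimizer assumption of [1]. Assumption 2 and (4) imply
$$\tfrac m2\|\theta-\theta_t^*\|_2^2\le R_t(\theta)\le\tfrac{L_b}2\|\theta-\theta_t^*\|_2^2\le R_{\max}:=\tfrac{L_bD^2}2,\qquad \tau_t^2(\theta)\ge\frac d{2L_2}. \tag{5}$$

Assumptions 1–3 are in force from now on. We call a positive number *small* if it is at most $\varepsilon_0$, where $1/\varepsilon_0$ is a sufficiently large fixed polynomial in $d,1/m,L_b,L_2,L_4,D$. This threshold does not depend on the drift, the horizon or $\nu$. A larger target is met by running the algorithm with $\varepsilon_0$.

### 4.2 Fitting and Auditing

The fit attains the optimal Fisher information ratio, up to a constant, without using the previous estimate.

**Lemma 1.** For small $\eta$, the output $\hat\theta$ of $\mathrm{Fit}(\eta)$ at time $t$ satisfies $\mathbb ER_t(\hat\theta)\le\eta$. The fit uses at most $2d/\eta$ labels, and at most $3\tau_t^2(\theta_t^*)/\eta$ in expectation.

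The next lemma shows that checking an estimate can be far cheaper than producing one.

**Lemma 2.** For small $\lambda$ and any $\theta\in\Theta$, $\mathrm{Audit}(\theta,\lambda)$ at time $t$ has the following properties.

(a) It uses at most $C\sqrt k\log(2\Lambda)/\lambda$ labels.

(b) If $R_t(\theta)\le\lambda/256$, it passes with probability at least $3/4$.

(c) In all cases, $R_t(\theta)\,\mathbb P(\text{pass})\le1000\lambda$.

### 4.3 Tracking Guarantee and Sample Size

Call a time interval *stable* if all $s<t$ in it satisfy
$$R_t(\theta_s^*)\le c_0\varepsilon\qquad\text{and}\qquad I_{U_t}(\theta_s^*)\preceq\nu I_{U_s}(\theta_s^*).$$
Let $J_T\le T$ be the smallest number of stable intervals that partition $\{1,\dots,T\}$. Let $\tau^2=\max_{t\le T}\tau_t^2(\theta_t^*)$.

**Theorem 1.** Let $\varepsilon$ be small. For every sequence of pools and every path, Algorithm 1 satisfies the following.

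(a) $\mathbb ER_t(\hat\theta_t)\le\varepsilon$ for every $t\ge1$, even conditionally on the history before time $t$.

(b) $K_t\le C\nu d/\varepsilon$ for every $t$.

(c) For every $T$,
$$\sum_{t=1}^T\mathbb EK_t\le\frac C\varepsilon\Big(T\sqrt k\log(2\Lambda)+\nu\tau^2J_T\Big).$$

**Corollary 1.** Suppose also that (1) holds and that $I_{U_t}(\theta)\preceq\nu I_{U_s}(\theta)$ for all $s,t,\theta$. The latter holds with $\nu=1$ for a fixed pool, and always with $\nu=L_b/m$. Then
$$\frac1T\sum_{t=1}^T\mathbb EK_t\le\frac C\varepsilon\left[\sqrt k\log(2\Lambda)+\nu\tau^2\left(\frac1T+\min\Big\{1,\rho\sqrt{L_b/\varepsilon}\Big\}\right)\right]. \tag{6}$$

**Remark 1.** Compared with [1, Theorem 2], the guarantee holds at every step and does not require (1). With $\nu=1$, no step exceeds the order $d/\varepsilon$ used there. The refitting cost involves $\tau^2$ in place of $d$, without the small-drift condition of [1, Theorem 1], and it vanishes on average as $\rho\to0$.

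### 4.4 Lower Bounds

The drift term in (6) is necessary for every model and fixed pool, up to the factor $\sqrt{L_b/m}$, even when $\rho$ is known.

**Theorem 2.** Fix a pool and an interior point $\theta^0$ of $\Theta$, with design value $\tau_0^2$. Suppose that $8\sqrt{\varepsilon/m}$ is at most both $1/L_4$ and the distance from $\theta^0$ to the boundary of $\Theta$.

(a) Let $\rho>0$ and $T\ge2\lceil4\sqrt{\varepsilon/m}/\rho\rceil$. Suppose an algorithm satisfies (2) on all paths obeying (1). Then on one such path, which stays within $4\sqrt{\varepsilon/m}$ of $\theta^0$,
$$\frac1T\sum_{t=1}^T\mathbb EK_t\ge\frac{c\,\tau_0^2}\varepsilon\min\Big\{1,\rho\sqrt{m/\varepsilon}\Big\}.$$

(b) If a valid algorithm chooses $K_t$ before seeing any label at time $t$, then $\mathbb EK_t\ge\tau_0^2/(64\varepsilon)$ on the constant path $\theta^0$.

For the audit term, take any positive integers $k,\Lambda$ and let $d=k\Lambda$. Consider the logistic model with pool $\{1,\dots,\Lambda\}$, labels in $\{\pm1\}^k$, and
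$$p(y|a,\theta)=\prod_{l=1}^k\frac{\exp(\sqrt\Lambda\,\theta_{al}y_l)}{2\cosh(\sqrt\Lambda\,\theta_{al})},\qquad\Theta=\{\theta:\|\theta\|_\infty\le\Lambda^{-1/2}\}. \tag{7}$$
Here $I_U(\theta)=\operatorname{diag}\big(\operatorname{sech}^2(\sqrt\Lambda\theta_{al})\big)$, and $H(a,\theta)$ is $\Lambda$ times its $a$-th block. The assumptions hold with $m=0.4$, $L_b=1$, $L_2=\Lambda$ and $L_4=2\sqrt\Lambda$. The integers $k,\Lambda$ satisfy the definitions in Section 2, and the design value is $d/2$.

Call an algorithm *passive* if each query is a fresh uniform draw from the pool. It may still decide sequentially when to stop.

**Theorem 3.** In model (7), let $\varepsilon\le1/(12800d)$. On the constant path $\theta_t^*=0$, and for every $t$:

(a) every valid algorithm has $\mathbb EK_t\ge c\sqrt k\log(2\Lambda)/\varepsilon$;

(b) every valid passive algorithm has $\mathbb EK_t\ge c\sqrt d/\varepsilon$.

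## 5 Examples

### 5.1 Linear Regression

With unit Gaussian noise, $H(x,\theta)=xx^\top$, so $k=1$ and $L_4=0$. Suppose the pool is fixed and $\mathbb E_U(v^\top X)^4\le C\big(\mathbb E_U(v^\top X)^2\big)^2$ for all $v$. Then $\Lambda=O(1)$. By (6), the long-run cost is $O(1/\varepsilon)$ labels per step whenever $\rho\le\sqrt{\varepsilon/L_b}/d$.

### 5.2 Logistic Regression

Corollary 1 and Theorems 2(a) and 3(a) together determine the optimal cost in model (7).

**Corollary 2.** In model (7), for small $\varepsilon$ and every $\rho\ge0$,
$$\inf_{\text{valid algorithms}}\ \limsup_{T\to\infty}\ \sup_{\text{paths obeying (1)}}\ \frac1T\sum_{t=1}^T\mathbb EK_t\ \asymp\ \frac{\sqrt k\log(2\Lambda)}\varepsilon+\frac d\varepsilon\min\Big\{1,\frac\rho{\sqrt\varepsilon}\Big\},$$
with universal constants. Algorithm 1 with $\nu=1$ attains this order for all $\rho$ simultaneously.

For binary labels ($k=1$, $\Lambda=d$) and $\rho=0$, the costs of validity compare as follows.

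| Algorithm class | Labels per step |
|---|---|
| $K_t$ chosen in advance, as in [1–3] | $\Omega(d/\varepsilon)$ |
| Passive, with sequential stopping | $\Omega(\sqrt d/\varepsilon)$ |
| Active, with sequential stopping | $\Theta(\log(2d)/\varepsilon)$ |

The uniform design already minimizes the Fisher information ratio in this model. The gain from active sampling therefore comes entirely from auditing.

## 6 Conclusions

The mean tracking criterion can be met at every step under arbitrary drift. Its label cost splits into an audit term and a drift term, and both are tight in the worst case. The results require small $\varepsilon$ and independent labels under repeated queries, and our constants are not tuned for practice. The optimal audit cost for each individual pool remains open.

## References

[1] Y. Bu, J. Lu and V. V. Veeravalli. Active and adaptive sequential learning. arXiv:1805.11710, 2018.

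[2] C. Wilson, V. V. Veeravalli and A. Nedić. Adaptive sequential stochastic optimization. arXiv:1610.01970, 2016.

[3] C. Wilson, Y. Bu and V. V. Veeravalli. Adaptive sequential machine learning. arXiv:1904.02773, 2019.

[4] K. Chaudhuri, S. Kakade, P. Netrapalli and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. NeurIPS, 2015.

[5] J. Sourati, M. Akcakaya, T. K. Leen, D. Erdogmus and J. G. Dy. Asymptotic analysis of objectives based on Fisher information in active learning. JMLR, 2017.

[6] S. Hanneke, V. Kanade and L. Yang. Learning with a drifting target concept. ALT, 2015.

[7] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. NeurIPS, 2023.

[8] C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.

[9] J. Cutler, D. Drusvyatskiy and Z. Harchaoui. Stochastic optimization under distributional drift. JMLR, 2023.

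[10] A. Podkopaev and A. Ramdas. Tracking the risk of a deployed model and detecting harmful distribution shifts. ICLR, 2022.

[11] I. Lamaakal, C. Yahyati, K. El Makkaoui, I. Ouahbi and Y. Maleh. Drift-to-action controllers: budgeted interventions with online risk certificates. arXiv:2603.08578, 2026.

[12] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[13] A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[14] L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[15] A. Blanca, Z. Chen, D. Štefankovič and E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. arXiv:2207.09102, 2022.

[16] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. Bernoulli, 2014.

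[17] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[18] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[19] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

[20] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] J. Neveu. *Discrete-Parameter Martingales*. North-Holland, 1975.

[23] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

## A Proof of Lemma 1

**The pilot estimate.** Put $\bar L=L_2L_b$, so that $\|H(x,\theta)\|\le\bar L$. By (3), the stochastic gradients under $U_t$ have second moment at most $G^2$. We use [19, Lemma 1]: for an $m$-strongly convex objective and such gradients, $j$ steps of projected SGD with these step sizes give mean squared error at most $4G^2/(m^2j)$.

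Each copy is therefore within $\zeta/3$ of $\theta_t^*$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the copies with probability at least $1-\eta^2$. In that case the selection rule, which is due to [20], finds an iterate. Since two majorities intersect, $\|\tilde\theta-\theta_t^*\|_2\le\zeta$.

**The Newton step.** Condition on such a $\tilde\theta$. Let $\Delta=\tilde\theta-\theta_t^*$, $\kappa=1+L_4\zeta$, $A=I_\Gamma(\tilde\theta)$ and $B=I_{U_t}(\tilde\theta)$. Since $\operatorname{Tr}(A^{-1}B)\le d$, we have $mI\preceq B\preceq dA$. Hence $\|A^{-1}v\|_B^2\le(d^2/m)\|v\|_2^2$ for all $v$.

By (3), the bias of $\theta^+$ is $A^{-1}\mathbb E_\Gamma[H(X,\tilde\theta)-\bar H(X)]\Delta$. Assumption 3 gives $\|H(x,\tilde\theta)-\bar H(x)\|\le L_4\zeta\bar L$. One gradient has covariance $I_\Gamma(\theta_t^*)+\operatorname{Cov}(\bar H(X)\Delta)$, where $I_\Gamma(\theta_t^*)\preceq\kappa A$. Using $1/n\le L_2\eta$, which follows from (5), we obtain
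$$\begin{aligned}\mathbb E\|\theta^+-\theta_t^*\|_B^2&\le\frac{d^2\bar L^2L_4^2\zeta^4}m+\frac1n\Big(2\kappa\tau_t^2(\tilde\theta)+\frac{d^2\bar L^2\zeta^2}m\Big)\\&\le\kappa\eta+\frac{d^2\bar L^2}m\big(L_4^2\eta^{4/3}+L_2\eta^{5/3}\big).\end{aligned}$$

The projection is onto a convex set containing $\theta_t^*$, so it does not increase this error. On that set, $R_t(\theta)\le\frac\kappa2\|\theta-\theta_t^*\|_B^2$ by (4). Failure of the pilot adds at most $R_{\max}\eta^2$. The total is at most $\eta$ for small $\eta$.

**The number of labels.** The pilot and the rounding of $n$ use $O(G^2m^{-2}\eta^{-2/3}\log(1/\eta))$ labels. By (5), this is at most $\tau_t^2(\theta_t^*)/(4\eta)$ for small $\eta$. We always have $\tau_t^2(\tilde\theta)\le d/2$. With probability at least $1-\eta^2$, Assumption 3 also gives $\tau_t^2(\tilde\theta)\le\kappa^2\tau_t^2(\theta_t^*)$. Both label bounds follow. ∎

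## B Proof of Lemma 2

We use the following facts about the simple random walk.

**Lemma 3.** In independent trials with success probability $\pi$, let $N$ be the first time at which successes outnumber failures. Then
$$\mathbb P(N<\infty)=\min\{1,\pi/(1-\pi)\}\le2\pi,$$
and $N$ is stochastically decreasing in $\pi$. For $\pi=3/4$, we have $\mathbb EN=2$ and $\mathbb P(N>h)\le(3/4)^{h/2}$.

*Proof.* These follow, in order, from the gambler's ruin formula, monotone coupling, Wald's identity, and the Chernoff bound $(2\sqrt{\pi(1-\pi)})^h$ on the probability of at most $h/2$ successes in $h$ trials. ∎

**Part (a).** The precisions telescope:
$$\sum_{i\ge1}\frac1{\lambda_i}=\frac1\lambda\sum_{i\ge1}\Big(\frac1i-\frac1{i+\Lambda}\Big)\le\frac{1+\log\Lambda}\lambda.$$
Since $M\le1/\lambda$ for small $\lambda$, the budget $32\sum_in_i$ has the stated size.

**A single vote.** Write $R=R_t(\theta)$, $\Delta=\theta-\theta_t^*$, $\kappa=1+L_4\|\Delta\|_2$ and $r=\|\Delta\|_{I_{U_t}(\theta)}$. By (4) and Assumption 3,
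$$r^2/(2\kappa)\le R\le\kappa r^2/2. \tag{8}$$
Let $H=H(x,\theta)$ and $f_0(x)=\|\Delta\|_H^2/g(x)$. Then
$$\mathbb E_qf_0=r^2,\qquad\mathbb E_qf_0^2\le2\Lambda r^4. \tag{9}$$
If $\Lambda<d$, the second bound follows from $g\ge1/2$. If $\Lambda=d$, it follows from $\|\Delta\|_H^2\le\operatorname{Tr}(I_{U_t}^{-1}(\theta)H)\,r^2\le2d\,g(x)r^2$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $Z$ at $x$, and put $f(x)=\|\mu\|_2^2$. Since $\kappa^{-1}H\preceq\bar H\preceq\kappa H$, the two matrices have the same range. Thus (3) gives $\mu=g^{-1/2}(H^{\dagger/2}\bar HH^{\dagger/2})H^{1/2}\Delta$, and so
$$\kappa^{-2}f_0\le f\le\kappa^2f_0. \tag{10}$$
Also, $\Sigma$ has rank at most $k$ and norm at most $2\kappa$. The statistic $\langle\bar Z,\bar Z'\rangle$ at $x_i$ has mean $f=f(x_i)$ and variance
$$\frac{2\mu^\top\Sigma\mu}{n_i}+\frac{\operatorname{Tr}\Sigma^2}{n_i^2}\le\frac{\kappa f\lambda_i}{20}+\frac{\kappa^2\lambda_i^2}{1600}.$$
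Chebyshev's inequality yields two facts.

- If $\kappa\le2$ and $f(x_i)\le\lambda_i/2$, a vote is favorable with probability at least $3/4$.
- If $f(x_i)\ge2\kappa\lambda_i$, a vote is favorable with probability at most $1/4$.

**Part (b).** Here $\kappa\le2$ by (5), since $\lambda$ is small. By (8)–(10), $\mathbb E_qf\le16R$. Therefore
$$\mathbb P\big(f(x_i)>\lambda_i/2\text{ for some }i\big)\le\sum_{i\ge1}\mathbb P_q(2f/\lambda>i)\le\frac{32R}\lambda\le\frac18.$$
Given points outside this event, Lemma 3 shows that clearing all of them takes at most $4\sum_in_i$ labels in expectation. By Markov's inequality, the budget is then exceeded with probability at most $1/8$.

**Part (c).** We may assume $r>0$. Let $W=f_0(X)/(2\kappa^3\lambda)$ with $X\sim q$, and let $u=\mathbb EW=r^2/(2\kappa^3\lambda)$. If the value of $W$ at $x_i$ is at least $i(1+i/\Lambda)$, then $f(x_i)\ge2\kappa\lambda_i$. By Lemma 3, such a point is ever cleared with probability at most $1/3$.

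Let $\psi$ be the inverse of $s\mapsto s(1+s/\Lambda)$ on $[0,\infty)$, and put $\varphi=\min\{M,\psi\}$. Removing the budget can only increase the pass probability, and it makes the points independent. Hence
$$\mathbb P(\text{pass})\le\prod_{i=1}^M\Big(1-\tfrac23\mathbb P(\psi(W)\ge i)\Big)\le\exp\Big(-\tfrac23\big(\mathbb E\varphi(W)-1\big)\Big).$$

By (9), $\mathbb EW^2\le2\Lambda u^2$, so $\mathbb E[W\mathbf 1\{W\le4\Lambda u\}]\ge u/2$. The function $\varphi$ is concave with $\varphi(0)=0$, and $\psi(4\Lambda u)\ge\Lambda(2\sqrt u-\frac12)$. It follows that
$$\mathbb E\varphi(W)\ge\frac{\varphi(4\Lambda u)}{4\Lambda u}\cdot\frac u2\ge\min\Big\{3\log\frac1\lambda,\frac{\sqrt u}4\Big\}-\frac1{16}.$$
Consequently,
$$R\,\mathbb P(\text{pass})\le\max\big\{3R\lambda^2,\ 3Re^{-\sqrt u/6}\big\}.$$

The first term is at most $3R_{\max}\lambda^2\le\lambda$ for small $\lambda$. For the second term there are two cases.

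If $\kappa\le2$, then (8) gives $u\ge R/(16\lambda)$. Since $z^2e^{-z}\le4e^{-2}$ for $z\ge0$,
$$3Re^{-\sqrt u/6}\le3Re^{-\sqrt{R/\lambda}/24}\le3\cdot576\cdot4e^{-2}\lambda<1000\lambda.$$

If $\kappa>2$, then $\|\Delta\|_2>1/L_4$, so $u\ge m/\big(2L_4^2(1+L_4D)^3\lambda\big)$. By $e^{-z}\le24/z^4$, the second term is at most $CR_{\max}/u^2$. This is at most $\lambda$ for small $\lambda$. ∎

## C Proof of Theorem 1 and Corollary 1

**Part (a).** For $t=1$, apply Lemma 1. For $t\ge2$, condition on the history, and let $\pi$ be the pass probability of one audit. By Lemma 3, the old estimate is kept with probability at most $2\pi$. A fit uses fresh samples. Lemmas 1 and 2(c) therefore bound the conditional risk by
$$2\pi R_t(\hat\theta_{t-1})+\eta\le2000\lambda+\eta\le\varepsilon.$$

**Part (b).** A step contains at most $h$ audits and one fit. The claim follows from Lemmas 1 and 2(a), since $h\sqrt k\log(2\Lambda)\le C\nu d$.

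**Part (c).** The credit allows at most $8T$ audits, which cost at most $CT\sqrt k\log(2\Lambda)/\varepsilon$ labels. It remains to bound the number $F$ of fits. Fix a partition into $J_T$ stable intervals.

Call a fit at time $s$ *good* if $R_s(\hat\theta_s)\le4\eta$. Given everything before the fit, this has probability at least $3/4$.

Suppose the fit is good, and let $t>s$ lie in the same interval. By (5), both $\hat\theta_s$ and $\theta_t^*$ are within $1/L_4$ of $\theta_s^*$. On the triangle spanned by these three points, all Hessians are within a factor $2$ of those at $\theta_s^*$. With $B=I_{U_t}(\theta_s^*)$, identity (4) and stability give
$$\|\hat\theta_s-\theta_s^*\|_B^2\le4\nu R_s(\hat\theta_s)\le16c_0\varepsilon,\qquad\|\theta_s^*-\theta_t^*\|_B^2\le4R_t(\theta_s^*)\le4c_0\varepsilon.$$
Hence
$$R_t(\hat\theta_s)\le\|\hat\theta_s-\theta_t^*\|_B^2\le36c_0\varepsilon\le\lambda/256.$$
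By Lemma 2(b), each audit of $\hat\theta_s$ in this interval passes with probability at least $3/4$.

For each time $s+j$ in the interval, generate an infinite sequence of independent audits of $\hat\theta_s$. The algorithm reads an initial part of this sequence if it still holds $\hat\theta_s$. Let $N_j$ be the first index at which passes outnumber fails.

Given a good fit, the $N_j$ are independent, and by Lemma 3 they are dominated by i.i.d. variables of mean $2$. Averages of i.i.d. variables form a reverse martingale, so Doob's maximal inequality gives
$$\mathbb P\big(N_1+\dots+N_j>8j\text{ for some }j\big)\le\tfrac14. \tag{11}$$

Every fit is of at least one of three kinds.

1. It is the last fit in its interval. There are at most $J_T$ such fits.
2. It is not good, or the event in (11) occurs. Each fit is of this kind with conditional probability at most $1/2$, so their expected number is at most $\mathbb EF/2$.
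3. It is good, and it is replaced within its interval after $h$ audits at one step in which passes never outnumber fails. At any given time, such a replacement has probability at most $(3/4)^{h/2}\le1/(2\nu d)$.

The list is exhaustive because, outside the event in (11), lack of credit cannot force a refit within the interval. Thus $\mathbb EF\le J_T+\mathbb EF/2+T/(2\nu d)$, which gives
$$\mathbb EF\le2J_T+T/(\nu d).$$
Each fit has conditional expected cost at most $3\nu\tau^2/(c_0\varepsilon)$. Since $\tau^2\le d/2$, all fits together cost at most $C(\nu\tau^2J_T+T)/\varepsilon$ in expectation. This proves (c). ∎

**Proof of Corollary 1.** Let $\delta=\sqrt{2c_0\varepsilon/L_b}$. By (5), any interval of at most $1+\lfloor\delta/\rho\rfloor$ steps is stable, and every interval is stable if $\rho=0$. Hence $J_T\le1+T\min\{1,\rho/\delta\}$. Substituting into Theorem 1(c) gives (6). ∎

## D Proof of Theorem 2

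We apply Assouad's method [21] to a hypercube shaped by the optimal design.

**The hypercube.** Write $H_x=H(x,\theta^0)$ and $B=I_U(\theta^0)$. Let $A=I_\Gamma(\theta^0)$ for an optimal design $\Gamma$. Moving mass from $\Gamma$ toward a point $x$ cannot decrease the design objective. Differentiating in this direction gives
$$\operatorname{Tr}(H_xA^{-1}BA^{-1})\le\operatorname{Tr}(A^{-1}B)=2\tau_0^2.$$

Diagonalize $B^{1/2}A^{-1}B^{1/2}=2\tau_0^2\sum_i\omega_iu_iu_i^\top$, so that $\omega_i>0$ and $\sum_i\omega_i=1$. The vectors $v_i=B^{-1/2}u_i$ are $B$-orthonormal, and the last display becomes
$$\sum_i\omega_i^2\|v_i\|_{H_x}^2\le\frac1{2\tau_0^2}\qquad\text{for every }x. \tag{12}$$

Put $r=4\sqrt\varepsilon$. For $\sigma\in\{\pm1\}^d$, let $\xi_\sigma=r\sum_i\sigma_i\sqrt{\omega_i}\,v_i$. Then $\|\xi_\sigma\|_B=r$ and $\|\xi_\sigma\|_2\le r/\sqrt m$. The ball $\|\theta-\theta^0\|_B\le2r$ lies in $\Theta$, and on it all Hessians are within a factor $2$ of those at $\theta^0$.

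**One excursion.** Consider consecutive times at which the parameter is $\theta^0+a_j\xi_\sigma$, where $a_j\in[0,1]$ and the last coefficient is $1$. Suppose the earlier path does not depend on $\sigma$. Let $N$ count the labels queried at these times. We claim that if (2) holds at the last time for every $\sigma$, then for uniform $\sigma$,
$$\mathbb EN\ge\frac{\tau_0^2}{64\varepsilon}. \tag{13}$$

Assume $\mathbb EN<\infty$. Let $\hat\theta$ be the last output, and let $\hat\sigma_i$ be the sign of $v_i^\top B(\hat\theta-\theta^0)$. The risk is nondecreasing along rays from its minimizer, so (4) gives
$$R(\hat\theta)\ge\tfrac14\min\big\{\|\hat\theta-\theta^0-\xi_\sigma\|_B^2,\ r^2\big\}\ge4\varepsilon\sum_i\omega_i\mathbf 1\{\hat\sigma_i\ne\sigma_i\}.$$
Thus $\sum_i\omega_i\mathbb P(\hat\sigma_i\ne\sigma_i)\le1/4$.

Let $P_\sigma$ be the law of the transcript, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. We have
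$$\mathbb P(\hat\sigma_i\ne\sigma_i)\ge\tfrac12\big(1-\mathbb E_\sigma\mathrm{TV}(P_\sigma,P_{\sigma^i})\big).$$
The inequalities of Pinsker and Jensen then give
$$\sum_i\omega_i\,\mathbb E_\sigma\mathrm{KL}(P_\sigma\|P_{\sigma^i})\ge\tfrac12.$$
By (4), a query at $x$ during the excursion contributes at most $4r^2\omega_i\|v_i\|_{H_x}^2$ to the $i$-th divergence. By the chain rule and (12), the left side is at most $2r^2\mathbb EN/\tau_0^2$. This proves (13).

**Part (a).** Let $w=\lceil r/(\rho\sqrt m)\rceil$, and divide time into blocks of length $2w$. In each block, draw an independent uniform $\sigma$ and use $a_j=\min\{j,2w-j\}/w$ for $j=1,\dots,2w$. Every resulting path obeys (1).

Apply (13) to the first half of each block, conditionally on the signs of the earlier blocks. There are at least $T/(4w)$ complete blocks, and $1/w\ge\frac18\min\{1,\rho\sqrt{m/\varepsilon}\}$. The bound therefore holds on average over the paths, and hence for one of them.

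**Part (b).** Apply (13) to the paths that equal $\theta^0$ before time $t$ and $\theta^0+\xi_\sigma$ from time $t$ on. On these paths, $K_t$ has the same law as on the constant path. ∎

## E Proof of Theorem 3

Put $\beta=1600\varepsilon\le1/(8d)$. Let $P_\theta$ be the law of the transcript through time $t$ when the path is $0$ before time $t$ and $\theta$ from time $t$ on. Let $\mathcal E=\{\|\hat\theta_t\|_2^2\ge\beta/8\}$.

Validity and (5) give $\mathbb E_\theta\|\hat\theta_t-\theta\|_2^2\le5\varepsilon$. By Markov's inequality,
$$P_0(\mathcal E)\le\tfrac1{40},\qquad P_\theta(\mathcal E^c)\le\tfrac1{40}\quad\text{whenever }\|\theta\|_2^2\ge\beta/2. \tag{14}$$
We may assume $\mathbb E_0K_t<\infty$.

### E.1 Active Algorithms

We construct about $\log(2\Lambda)$ alternatives that must all be detected. We then bound the information that the labels carry about all of them together.

**Alternatives.** Let $j_*=\lfloor\log_2(2\Lambda)\rfloor$. For $1\le j\le j_*$, define $p_j=2^{-j}$ and $\mu_j=\sqrt{\beta/(kp_j)}$. Then $(k\mu_j)^2\le2d\beta\le1/4$.

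Under prior $j$, each pool point is independently *perturbed* with probability $p_j$. A perturbed point $a$ has $\theta_{al}=\sigma_{al}\operatorname{artanh}(\mu_j)/\sqrt\Lambda$ with independent uniform signs, so its label coordinates have means $\pm\mu_j$. All other coordinates of $\theta$ are $0$. Let $\bar P_j$ be the corresponding mixture of the laws $P_\theta$.

Since $\Lambda p_j\ge1/2$, the Paley–Zygmund inequality shows that at least $\Lambda p_j/2$ points are perturbed with probability at least $1/12$. In that case $\|\theta\|_2^2\ge\beta/2$. By (14),
$$\bar P_j(\mathcal E)-P_0(\mathcal E)\ge\tfrac{39}{480}-\tfrac1{40}>\tfrac1{20}.$$
Pinsker's inequality gives
$$\mathrm{KL}(P_0\|\bar P_j)\ge1/200\qquad\text{for every }j. \tag{15}$$

**Decomposition over points.** Give each point $a$ an infinite stream of labels for time $t$, of which the algorithm reads the first $N_a$. Let $Z_{a,j}(s)$ be the likelihood ratio of the first $s$ labels, for a perturbed point with random signs against an unperturbed point. The prior is a product over points, so
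$$\mathrm{KL}(P_0\|\bar P_j)=\sum_aD_{a,j},\qquad D_{a,j}=\mathbb E_0\Big[-\log\big(1+p_j(Z_{a,j}(N_a)-1)\big)\Big]. \tag{16}$$

Fix $a$, write $N=N_a$, and take all expectations under $P_0$. Then $N$ is a stopping time for the stream of $a$, once the other streams, the history and the algorithm's randomness are placed in the initial $\sigma$-field. Let $S_s\in\mathbb Z^k$ be the sum of the first $s$ labels of this stream, and define
$$Q_s=\|S_s\|_2^2-ks,\qquad V=N+\max_{s\le N}|Q_s|.$$

The martingale $Q$ has increments $2\langle S_{s-1},Y_s\rangle$, so its predictable variation satisfies $\langle Q\rangle_N\le4N\max_{s\le N}\|S_s\|_2^2$. Doob's inequality and Wald's identity give $\mathbb E\max_{s\le N}\|S_s\|_2^2\le4k\,\mathbb EN$.

Every square-integrable martingale started at $0$ satisfies $\mathbb E\sup_s|Q_s|\le3\,\mathbb E\langle Q\rangle_\infty^{1/2}$ [22, Chapter VII]. Applying this to $Q$ stopped at $N$, and then using Cauchy–Schwarz, gives
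$$\mathbb EV\le\mathbb EN+12\sqrt k\,\mathbb EN\le13\sqrt k\,\mathbb EN. \tag{17}$$

**One scale.** Drop the indices $a,j$, and let $\alpha=\operatorname{artanh}\mu$. Since $\mu\le1/2$, we have $\alpha^2\le\mu^2+\mu^4$. The likelihood ratio is
$$Z(s)=\prod_{l=1}^k(1-\mu^2)^{s/2}\cosh(\alpha S_{s,l}).$$
Using $\log\cosh z\le z^2/2$ and $k\mu^2\le1$, we get
$$\log Z(s)\le\frac{\alpha^2}2Q_s+\frac{ks}2(\alpha^2-\mu^2)\le\mu^2V\qquad\text{for }s\le N. \tag{18}$$

Let $N'$ be the first time at which $Z$ exceeds $2$. Put $\mathcal B=\{N'\le N\}$ and $\bar Z=Z(\min\{N,N'\})$. One label multiplies $Z$ by at most $(1+\mu)^k<2$. The stopped martingale is therefore bounded by $4$, and $\mathbb E\bar Z=1$.

On $\mathcal B$, the integrand in (16) is at most $-\log(1-p)\le2p$. On $\mathcal B^c$, we have $Z(N)=\bar Z\in[0,2]$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, the integrand there is at most $p(1-\bar Z)+p^2|\bar Z-1|$.

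From $\mathbb E\bar Z=1$ we obtain
$$\mathbb E[(1-\bar Z)\mathbf 1_{\mathcal B^c}]=\mathbb E[(\bar Z-1)\mathbf 1_{\mathcal B}]\le3\,\mathbb P(\mathcal B).$$
Using also $z-1\le z\log z$ and (18),
$$\mathbb E|\bar Z-1|=2\,\mathbb E(\bar Z-1)_+\le8\mu^2\,\mathbb EV.$$
Finally, (18) shows that $\mathcal B$ implies $\mu^2V>1/2$. Substituting $\mu_j^2=\beta/(kp_j)$ yields
$$D_{a,j}\le5p_j\,\mathbb P\Big(p_j<\frac{2\beta V}k\Big)+\frac{8p_j\beta}k\,\mathbb EV. \tag{19}$$

**All scales.** The variable $V$ does not depend on $j$. Moreover, $\sum_jp_j\le1$ and $\sum_jp_j\mathbf 1\{p_j<z\}\le2z$ for every $z\ge0$. Summing (19) over $j$ and applying (17) gives
$$\sum_jD_{a,j}\le\frac{28\beta}k\,\mathbb EV\le\frac{364\beta}{\sqrt k}\,\mathbb E_0N_a.$$
Now sum over $a$ and use (15) and (16):
$$\frac{j_*}{200}\le\frac{364\beta}{\sqrt k}\,\mathbb E_0K_t.$$
Since $j_*\ge\frac12\log_2(2\Lambda)$ and $\beta=1600\varepsilon$, this proves (a).

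### E.2 Passive Algorithms

Perturb every point, with $\mu^2=\beta/k$, so that $\|\theta\|_2^2\ge\beta$. Let $n=\lfloor\sqrt d/(2\beta)\rfloor$, and compare the null and mixture laws of $n$ passive samples. With independent uniform signs $\sigma_{al}$, their $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E(1+\xi)^n\le\mathbb Ee^{n\xi},\qquad\xi=\frac1\Lambda\sum_a\prod_l(1+\mu^2\sigma_{al})-1.$$

The variable $\xi$ has mean zero. Flipping one sign changes it by at most $2\mu^2(1+\mu^2)^{k-1}/\Lambda\le4\beta/d$. A centered function of independent variables with bounded differences $c_i$ satisfies $\mathbb Ee^{n\xi}\le\exp(n^2\sum_ic_i^2/8)$ [23]. Hence
$$1+\chi^2\le\exp(2n^2\beta^2/d)\le e^{1/2},$$
and the total variation distance is at most $\frac12\sqrt{\chi^2}<0.41$.

The event $\mathcal E^c\cap\{K_t\le n\}$ depends only on these $n$ samples, the history and the algorithm's randomness. By (14), it has mixture probability at most $1/40$. Therefore
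$$P_0(K_t\le n)\le P_0(\mathcal E)+\tfrac1{40}+0.41<\tfrac12.$$
It follows that $\mathbb E_0K_t\ge(n+1)/2\ge\sqrt d/(4\beta)$, which proves (b). ∎
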